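\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The true cost of the computed control]
{Multigrid methods for Karush-Kuhn-Tucker systems: the true cost of the computed control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider unconstrained distributed control of the Poisson equation with $L_2$ regularization parameter $\beta$, and ask what a computed control costs when it is applied to the exact state equation. On every Lipschitz polyhedron in dimension $d=2,3$ we construct a multigrid algorithm whose control costs at most $1+\eps$ times the minimum, for every target and all $\eps,\beta\in(0,1]$. Given the load vector, it takes $O((\eps\beta)^{-d/4})$ operations, which is optimal among deterministic algorithms that use linear information. Robustness in the energy norm does not give such a guarantee. We give an example where full multigrid with $o(\log(1/\beta))$ robust $W$-cycles returns controls that are arbitrarily worse than no control. On nonconvex polygons with quasi-uniform meshes the exact $P_1$ control has the same defect, and we find its order for small $\beta$ and meshes that resolve the length $\beta^{1/4}$.
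\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Let $\Om$ be a bounded Lipschitz polyhedral domain in $\mathbb{R}^d$ ($d=2,3$), $\|\cdot\|$ be the norm of $L_2(\Om)$, and $G:L_2(\Om)\to H^1_0(\Om)$ be the inverse of $-\Delta$. Given a real target $y_d\in L_2(\Om)$ and $\beta>0$, the cost of a real control $u\in L_2(\Om)$ is
\begin{equation}\label{eq:J}
 J(u)=\frac12\|Gu-y_d\|^2+\frac\beta2\|u\|^2 .
\end{equation}
We denote the minimizer by $u_*$ and put $J_*=J(u_*)$, $\tau=\beta^{1/2}$ and $\ell=\beta^{1/4}$. The pair $(p,y)=(-\tau u_*,Gu_*)$ is the solution in $H^1_0(\Om)\times H^1_0(\Om)$ of
\begin{equation}\label{eq:KKT}
 -\tau\Delta p-y=-y_d,\qquad -\tau\Delta y+p=0 .
\end{equation}
Up to a common factor in the unknowns, this is the balanced system of Brenner, Liu and Sung \cite{BLS}. For convex $\Om$ they proved that a $W$-cycle for its $P_1$ discretization, with sufficiently many smoothing steps, contracts uniformly in $\beta$ and the mesh size $h$. The contraction is measured in the energy norm
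\begin{equation}\label{eq:Energy}
 \|v\|_\beta^2=\|v\|^2+\tau\|\nabla v\|^2 .
\end{equation}

An approximation $\tilde p$ of $p$ yields the control $u=-\tilde p/\tau$ (cf. \cite[Remark~2.6]{BLS}). Since $J$ is quadratic, we have
\begin{equation}\label{eq:Gap}
 J(u)-J_*=\frac12\|p-\tilde p\|^2+\frac1{2\beta}\|G(p-\tilde p)\|^2 .
\end{equation}
The energy norm does not bound the last term uniformly in $\beta$, and $J_*$ itself can be as small as $O(\beta)$. It is therefore natural to ask whether the robustness of the solver extends to the quantity being minimized. Can one compute, at linear cost, a control with $J(u)\le(1+\eps)J_*$ for every target? Do the standard algorithms already produce one?

The answer to the first question is yes. On every $\Om$ we obtain
\begin{equation}\label{eq:Main}
 J(u)\le(1+Ch^4/\beta)J_*\qquad\forall\,y_d\in L_2(\Om),\ \beta>0,
\end{equation}
from $O(h^{-d})$ exact load integrals and $O(h^{-d})$ further operations (Theorem~\ref{thm:Main}). No deterministic algorithm that uses this many linear functionals of $y_d$ can improve the order $h^4/\beta$ (Theorem~\ref{thm:Lower}). The key observation is that $J_*$ and the gap \eqref{eq:Gap} are governed by two mutually dual norms. Nested iteration makes the error small relative to the first norm, and a sweep back to the coarsest grid makes it small in the second. We call the combination a $\Lambda$-cycle. On convex domains it is built from the $W$-cycle of \cite{BLS}, and on general domains we use composite grids.

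The answer to the second question is no, for two separate reasons. The first is algebraic. On a triangulation of the square, full multigrid with $o(\log(1/\beta))$ $W$-cycles gives controls for which $J(u)/J(0)$ is unbounded. We prove this for exact inner solves, sufficiently many smoothing steps and almost every damping constant in a given range (Theorem~\ref{thm:Failure}). The second reason cannot be removed by iterating. Let $\Om$ be a nonconvex polygon with largest angle $\pi/\alpha$, and let $u_h$ be the exact $P_1$ control on a quasi-uniform mesh. If $\beta$ and $h/\ell$ are small, then (Theorem~\ref{thm:Corner})
\begin{equation}\label{eq:Corner}
 \sup_{y_d\neq0}\frac{J(u_h)-J_*}{J_*}\approx\frac{h^{4\alpha}}{\beta},\qquad
 \sup_{y_d\neq0}\frac{J(u_h)-J_*}{J(0)}\approx\frac{h^{4\alpha}}{\beta^{(1+\alpha)/2}} .
\end{equation}
Thus on an $L$-shaped domain with $h^4\ll\beta\ll h^{16/5}$ the control can be arbitrarily worse than no control, although the energy error tends to zero uniformly over $\|y_d\|\le1$.

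Other $\beta$-robust solvers can be found in \cite{SSZ,TZ,Zu}, and quasi-best approximation is studied in \cite{GKVW}. These works measure the error in norms of the state and the adjoint state. The closest work is that of Langer, L\"oscher, Steinbach and Yang \cite{LLSY1,LLSY2,LLSY3}. They couple $\beta=h^4$ and use nested iteration to approximate the target by the \emph{discrete} state at optimal complexity, with the control recovered by post-processing. In contrast, \eqref{eq:Main} concerns the exact state of the returned control, is relative to $J_*$, and holds for all $\beta$ without convexity. We are not aware of an earlier linear-cost algorithm with such a guarantee.

Multiplicative guarantees are customary for randomized ridge regression \cite{ACW}. Perturbation bounds in terms of $\|G-G_h\|/\beta^{1/2}$, where $G_h$ is the discrete solution operator, are classical in Tikhonov regularization \cite{EHN}, and the first upper bound in \eqref{eq:Corner} is of this type. The mechanism behind \eqref{eq:Corner} is the pollution effect \cite{Wa}. The tools in the $\Lambda$-cycle are also classical: its first half is nested iteration \cite{Ha}, its second half is the transposed process, and the analysis of the latter is the Aubin--Nitsche argument applied level by level.

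In Section~\ref{sec:Cost} we express the cost in terms of the saddle point problem and derive the lower bound. The algorithms are described in Section~\ref{sec:MG} and the $\Lambda$-cycle is analyzed in Section~\ref{sec:Conv}. The two negative results are proved in Section~\ref{sec:Neg}, and Section~\ref{sec:End} contains some concluding remarks.

Unless stated otherwise, the positive constants $c$ and $C$ are independent of $\beta$, $y_d$ and the mesh level. We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ if also $B\lesssim A$.

\section{The Cost of an Approximate Control}\label{sec:Cost}
\subsection{A Complex Formulation}
As in \cite{BBCW}, it is convenient to combine the two unknowns into $w=p+iy$. All function spaces are complexified, and $(v,x)=\int_\Om v\cdot x$ is \emph{bilinear}. Let $K=-\tau\Delta$ with domain $D=\{v\in H^1_0(\Om):\Delta v\in L_2(\Om)\}$, and let $T=K^{-1}=G/\tau$. Then \eqref{eq:KKT} reads $(K+i)w=-y_d$, or
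\begin{equation}\label{eq:b}
 b(w,x):=\tau(\nabla w,\nabla x)+i(w,x)=-(y_d,x)\qquad\forall\,x\in H^1_0(\Om).
\end{equation}
The real part of $b$ is the bilinear form $\mathcal B$ of \cite{BLS}. The form $b$ is symmetric, and
\begin{equation}\label{eq:Coercive}
 |b(v,x)|\le\|v\|_\beta\|x\|_\beta,\qquad \Re\big[(1-i)b(v,\bar v)\big]=\|v\|_\beta^2 .
\end{equation}
Let $X\subset H^1_0(\Om)$ be spanned by finitely many real functions. By \eqref{eq:Coercive}, the Galerkin projection $P$ onto $X$ with respect to $b$ exists and satisfies
\begin{equation}\label{eq:Cea}
 \|Pv\|_\beta\le\sqrt2\,\|v\|_\beta,\qquad\|v-Pv\|_\beta\le\sqrt2\,\dist_\beta(v,X),
\end{equation}
where $\dist_\beta$ is the distance in the norm \eqref{eq:Energy}. Since $K$ is self-adjoint, we also have
\begin{equation}\label{eq:Resolvent}
 \|(K+i)v\|^2=\|Kv\|^2+\|v\|^2\qquad\forall\,v\in D.
\end{equation}

\subsection{Two Dual Norms}
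We associate with $v\in H^1_0(\Om)$ the control $u(v)=-\tau^{-1}\Re v$ and the norm
\[
 \|v\|_{D'}=\sup_{0\ne\xi\in D}\frac{|b(v,\xi)|}{\|K\xi\|}.
\]
\begin{lemma}\label{lem:Dual}
We have $2J_*=\|Kw\|^2$ and
\[
 2\big(J(u(v))-J_*\big)\le\|w-v\|_{D'}^2\qquad\forall\,v\in H^1_0(\Om).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:KKT}, $\|Kw\|^2=\|y-y_d\|^2+\|p\|^2=2J_*$.

Let $g=\Re(w-v)$ and $\Gamma^2=\|g\|^2+\|Tg\|^2$, so that $2(J(u(v))-J_*)=\Gamma^2$ by \eqref{eq:Gap}. The function $\xi=Tg-iT^2g$ satisfies $\|K\xi\|=\Gamma$, and $(K+i)\xi=g+T^2g$ is real. Hence $\Gamma^2=\Re b(w-v,\xi)\le\|w-v\|_{D'}\,\Gamma$.
\end{proof}

\subsection{A Lower Bound}
Let $\mu_1\le\mu_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$. The next result follows from a standard argument in information-based complexity \cite{TWW}.
\begin{theorem}\label{thm:Lower}
Suppose a deterministic algorithm computes a control $u$ from the values of at most $n$ real linear functionals of $y_d$, which may be chosen adaptively. Then there is a target $y_d\neq0$ such that
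\[
 J(u)\ge\Big(1+\frac1{\beta\mu_{n+1}^2}\Big)J_*\ge\Big(1+\frac{c}{\beta(n+1)^{4/d}}\Big)J_* .
\]
\end{theorem}
\begin{proof}
The functionals used for the target $0$ all vanish at some $f\ne0$ in the span of the first $n+1$ eigenfunctions. The algorithm therefore returns the same $u$ for $f$ and $-f$. The two costs of $u$ add up to at least $\|f\|^2$, so one of them is at least $\|f\|^2/2$. For both targets, Lemma~\ref{lem:Dual} gives
\[
 2J_*=\|K(K+i)^{-1}f\|^2\le\frac{\beta\mu_{n+1}^2}{1+\beta\mu_{n+1}^2}\|f\|^2 .
\]
Finally, $\mu_{n+1}\lesssim(n+1)^{2/d}$ by Weyl's law.
\end{proof}

\section{Multigrid Algorithms}\label{sec:MG}
Let $\cT_0,\cT_1,\dots$ be nested, shape regular and quasi-uniform simplicial triangulations of $\Om$ with mesh sizes $h_j=2^{-j}h_0$. The $P_1$ subspace of $H^1_0(\Om)$ on $\cT_j$ is denoted by $V_j$.

\subsection{The $W$-Cycle Algorithm}\label{subsec:W}
We recall the method of \cite{BLS} in complex notation. Let $(v,x)_j=h_j^d\sum v(z)x(z)$, where $z$ runs over the interior vertices of $\cT_j$. Define operators on $V_j$ by
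\[
 (K_jv,x)_j=\tau(\nabla v,\nabla x),\qquad(M_jv,x)_j=(v,x),
\]
and put $A_j=K_j+M_j$, $B_j=K_j+iM_j$ and $B_j^*=K_j-iM_j$. Let $L_j$ be a real symmetric operator, spectrally equivalent to $A_j$ uniformly in $j$ and $\beta$, whose inverse can be applied at linear cost. We also consider exact inner solves, $L_j=A_j$, in Section~\ref{subsec:FMG}. The post-smoother and the pre-smoother propagate the error by
\[
 R_j=I-\lambda_jB_j^*L_j^{-1}B_j,\qquad S_j=I-\lambda_jL_j^{-1}B_j^*B_j .
\]
If $\tau h_j^{-2}<1$, then $\lambda_j\approx1$ is the optimal Richardson parameter. Otherwise
\begin{equation}\label{eq:Damping}
 \lambda_j=[C_\dag(1+\tau h_j^{-2})]^{-1},
\end{equation}
where $C_\dag\ge C_{\max}$ and $C_{\max}$ is the constant in \cite[Lemma~3.3]{BLS}. With $P_j$ the Galerkin projection onto $V_j$, the symmetric $W$-cycle with $m$ smoothing steps has the error operator
\begin{equation}\label{eq:E}
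 E_0=0,\qquad E_j=R_j^m(I-P_{j-1}+E_{j-1}^2P_{j-1})S_j^m .
\end{equation}

We will use the following facts from \cite[Section~5, in particular Theorem~5.5]{BLS}. The operator norms are those induced by $\|\cdot\|_\beta$.
\begin{itemize}
\item[(W1)] The norms of $R_j^m$ and $S_j^m$ are bounded uniformly in $m$, $j$ and $\beta$. We have $b(S_jv,x)=b(v,R_jx)$, and hence $b(E_jv,x)=b(v,E_jx)$.
\item[(W2)] If $\Om$ is convex, then $\sup_{j,\beta}\|E_j\|_\beta\to0$ as $m\to\infty$.
\end{itemize}
The constant $C_\dag$ enters the proof of (W2) only through the constant in the smoothing property \cite[Lemma~4.2]{BLS}. Thus (W2) is uniform for $C_\dag$ in a bounded interval.

\subsection{The $\Lambda$-Cycle Algorithm}\label{subsec:Lambda}
Let $\{0\}=X_{-1}\subset X_0\subset\dots\subset X_k$ be spaces as in \eqref{eq:Cea}, with Galerkin projections $P_j$. A \emph{step on level $j$} replaces the current approximation $v$ by $v+x$, where $x\in X_j$ satisfies
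\begin{equation}\label{eq:Step}
 \|P_j(w-v-x)\|_\beta\le\tfrac1{12}\|P_j(w-v)\|_\beta .
\end{equation}
In other words, we solve the residual equation on $X_j$ with relative energy error $1/12$. Starting from $v=0$, the algorithm has two parts.

\medskip\noindent{\em Ascent}\quad Take one step on each of the levels $0,1,\dots,k$.

\medskip\noindent{\em Descent}\quad Take one step on each of the levels $k-1,k-2,\dots,0$.

\medskip\noindent The output is the control $u(v)$.

\begin{remark}\label{rem:Work}
In the ascent $v$ belongs to the current space. In the descent only the restriction of the residual to the current space is needed, so it is updated and restricted from level to level, and the corrections are summed at the end. Hence the work on level $j$ involves only vectors of that level.
\end{remark}

\section{Convergence Analysis of the $\Lambda$-Cycle Algorithm}\label{sec:Conv}
\subsection{An Abstract Estimate}
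In this subsection we assume that, for some $\delta>0$,
\begin{equation}\label{eq:Approx}
 \dist_\beta(\xi,X_j)\le4^{k-j}\delta\|K\xi\|\qquad\forall\,\xi\in D,\ -1\le j\le k .
\end{equation}
\begin{lemma}\label{lem:Ascent}
The error $e_k=w-v$ after the ascent satisfies
\[
 \|P_ke_k\|_\beta\le\delta\|Kw\|,\qquad\|e_k\|_\beta\le(1+\sqrt2)\delta\|Kw\| .
\]
\end{lemma}
\begin{proof}
Let $a_j=\|P_jw-v\|_\beta$ after the step on level $j$, and $a_{-1}=0$. By \eqref{eq:Cea} and \eqref{eq:Approx},
\[
 \|P_jw-P_{j-1}w\|_\beta=\|P_j(w-P_{j-1}w)\|_\beta\le8\cdot4^{k-j}\delta\|Kw\| .
\]
Hence \eqref{eq:Step} gives $12a_j\le a_{j-1}+8\cdot4^{k-j}\delta\|Kw\|$, and $a_j\le4^{k-j}\delta\|Kw\|$ by induction. The second estimate follows from the first and \eqref{eq:Cea}.
\end{proof}

\begin{lemma}\label{lem:Descent}
If the descent starts from an arbitrary error $e_k\in H^1_0(\Om)$, then the final error $e_0$ satisfies
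\[
 \|e_0\|_{D'}\le\sqrt2\,\delta\big(\|e_k\|_\beta+8\|P_ke_k\|_\beta\big).
\]
\end{lemma}
\begin{proof}
Let $e_j$ be the error after the step on level $j<k$. Since $P_j=P_jP_{j+1}$ and $\sqrt2/12<1/8$, it follows from \eqref{eq:Cea} and \eqref{eq:Step} that $\|P_je_j\|_\beta\le8^{j-k}\|P_ke_k\|_\beta$.

Given $\xi\in D$, we write $\xi=(\xi-P_k\xi)+\sum_{j=0}^k(P_j-P_{j-1})\xi$. We have $e_0-e_j\in X_{j-1}$, and $(P_j-P_{j-1})\xi$ is $b$-orthogonal to $X_{j-1}$. Therefore
\[
 b(e_0,\xi)=b(e_k,\xi-P_k\xi)+\sum_{j=0}^kb(P_je_j,\xi-P_{j-1}\xi).
\]
The lemma follows from \eqref{eq:Coercive}, \eqref{eq:Cea}, \eqref{eq:Approx} and $\sum_{j\le k}8^{j-k}4^{k-j+1}\le8$.
\end{proof}

The two lemmas give $\|e_0\|_{D'}\le15\delta^2\|Kw\|$. By Lemma~\ref{lem:Dual}, the output of the $\Lambda$-cycle satisfies
\begin{equation}\label{eq:Abstract}
 J(u)\le(1+225\,\delta^4)J_* .
\end{equation}

\subsection{Composite Grids}
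For convex $\Om$ the spaces $V_j$ will satisfy \eqref{eq:Approx} with $\delta\approx h_k/\ell$. For general $\Om$ we refine near the set $\Sigma$ of the vertices ($d=2$) or the closed edges ($d=3$) of $\Om$. The construction is a nested version of mesh grading \cite{ASW} that requires no knowledge of the singular exponents.

Let $\rho=\dist(\cdot,\Sigma)$. For $j\le k$ we put $\Om_j^k=\overline\Om$. For $k<j\le2k$ we let $\Om^k_j$ be the union of the closed elements of $\cT_{j-1}$ that meet the set $\{\rho\le20h_03^{k-j}\}$. For $j>2k$ we put $\Om_j^k=\emptyset$. These sets decrease with $j$ and increase with $k$. Let $V_j^k$ be the span of the hat functions of $V_j$ supported in $\Om_j^k$, and define
\[
 W_k=\sum_{j=0}^{2k}V_j^k .
\]
Then $W_k\subset W_{k+1}$. For $k<j\le2k$ we have $h_j\le h_03^{k-j}$. Since $\Sigma$ has codimension two, $\Om_j^k$ has measure $O(9^{k-j})$ and contains $O(2^{dk}(2^d/9)^{j-k})$ elements of $\cT_j$. As $2^d<9$, the total number of hat functions is $O(2^{dk})$.

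Let $v=\sum_jv_j$ with $v_j\in V_j^k$. We can evaluate $b(v,\cdot)$ on all these hat functions in $O(2^{dk})$ operations. Indeed, the values of $\sum_{n\le j}v_n$ on $\Om_j^k$ are obtained by interpolation with increasing $j$. The contribution of $\sum_{n>j}v_n$ is supported in $\Om^k_{j+1}$ and is obtained by restriction with decreasing $j$.

\begin{lemma}\label{lem:W}
For every $\xi\in D$ there is an $x\in W_k$ such that
\begin{equation}\label{eq:Jackson}
 \|\xi-x\|+h_k\|\nabla(\xi-x)\|\lesssim h_k^2\|\Delta\xi\| .
\end{equation}
\end{lemma}
\begin{proof}
On a Lipschitz domain $\|\xi\|_{H^{3/2}(\Om)}\lesssim\|\Delta\xi\|$ by \cite[Theorem~B]{JK}. We extend $\nabla\xi$ to $H^{1/2}(\mathbb{R}^d)$ and apply the Hardy inequality $\||z|^{-1/2}g\|_{L_2(\mathbb{R}^2)}\lesssim\|g\|_{H^{1/2}(\mathbb{R}^2)}$, at each vertex if $d=2$ and in the planes normal to each edge if $d=3$. This gives $\|\rho^{-1/2}\nabla\xi\|\lesssim\|\Delta\xi\|$.

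For small $c$, a ball $\mathsf B$ with center $z\in\Om$ and radius $c\rho(z)$ meets at most one face of $\Om$. Odd reflection and interior regularity bound the $L_2$ norm of $\nabla^2\xi$ on a smaller concentric ball by $C(\|\Delta\xi\|_{L_2(\mathsf B\cap\Om)}+\rho(z)^{-1}\|\nabla\xi\|_{L_2(\mathsf B\cap\Om)})$. Summing over a cover with bounded overlap, we find
\[
 \|\rho^{1/2}\nabla^2\xi\|\lesssim\|\Delta\xi\| .
\]

Let $\Pi_j$ be the Scott--Zhang operator \cite{SZ} and $g_j=(\Pi_j-\Pi_{j-1})\xi$. Let $g_j'$ be the part of the nodal expansion of $g_j$ that belongs to $V_j^k$, and put $x=\Pi_k\xi+\sum_{j=k+1}^{2k}g_j'$. Then
\[
 \xi-x=(\xi-\Pi_{2k}\xi)+\sum_{j=k+1}^{2k}(g_j-g_j').
\]
The first term has $H^1$ norm at most $Ch_{2k}^{1/2}\|\xi\|_{H^{3/2}(\Om)}\lesssim h_k\|\Delta\xi\|$. On the patches that enter the local interpolation estimates for $g_j-g_j'$ we have $\rho\gtrsim3^{k-j}$. Hence
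\[
 \|\nabla(g_j-g_j')\|\lesssim h_j3^{(j-k)/2}\|\rho^{1/2}\nabla^2\xi\|\lesssim(\sqrt3/2)^{j-k}h_k\|\Delta\xi\| .
\]
Thus $\|\nabla(\xi-x)\|\lesssim h_k\|\Delta\xi\|$. Replacing $x$ by the Ritz projection of $\xi$ onto $W_k$ and using the Aubin--Nitsche argument, we obtain \eqref{eq:Jackson}.
\end{proof}

We also need a solver on $W_k$. It does not have to be fully robust, because the lower levels are cheap. We use a truncated BPX preconditioner, as in \cite{BPX,Bo,BY}. Let $j_\beta$ be the smallest $j\ge0$ with $h_j\le\ell$.

\begin{lemma}\label{lem:Solver}
A step \eqref{eq:Step} on $W_k$ can be carried out in $O(\kappa^52^{dk})$ operations, where $\kappa=1+\max(0,j_\beta-k)$.
\end{lemma}
\begin{proof}
Let $j_0=\min(k,j_\beta)$. For a linear functional $F$ on $W_k$ we put
\[
 \mathfrak CF=\sum_{j=j_0}^{2k}\sum_\psi\|\psi\|_\beta^{-2}F(\psi)\psi,
\]
where $\psi$ runs over the hat functions of $V_j^k$. By the additive Schwarz lemma, $\langle\mathfrak CF,x\rangle=F(\bar x)$ defines an inner product on $W_k$ with
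\[
 \langle v,v\rangle\approx\min\Big\{\sum_{j=j_0}^{2k}(1+\tau h_j^{-2})\|v_j\|^2:\ v=\sum_{j=j_0}^{2k}v_j,\ v_j\in V_j^k\Big\}.
\]
We claim that
\begin{equation}\label{eq:Equiv}
 \kappa^{-1}\|v\|_\beta^2\lesssim\langle v,v\rangle\lesssim\kappa\|v\|_\beta^2 .
\end{equation}
We use the standard inequalities \cite{BY,Os}, valid for $v_j\in V_j$ and $v\in H^1_0(\Om)$,
\begin{equation}\label{eq:BPX}
 \Big\|\nabla\sum_jv_j\Big\|^2\lesssim\sum_jh_j^{-2}\|v_j\|^2,\qquad
 \sum_jh_j^{-2}\inf_{x\in V_j}\|v-x\|^2\lesssim\|\nabla v\|^2 .
\end{equation}
The first of them, the Cauchy--Schwarz inequality and $\sum_{j\ge j_0}(1+\tau h_j^{-2})^{-1}\lesssim\kappa$ give the lower bound in \eqref{eq:Equiv}.

For the upper bound we choose, for each interior vertex $z$ of $\cT_j$, an element of $\cT_j$ containing $z$. If possible we choose it not contained in $\Om^k_{j+1}$. Let $\Pi_j'v\in V_j$ take at $z$ the value of the $L_2$ projection of $v$ onto the linear polynomials on that element. Then $\Pi_j'$ is a projection onto $V_j$, uniformly bounded in $L_2(\Om)$.

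A function $v\in W_k$ is linear on the elements of $\cT_j$ not contained in $\Om^k_{j+1}$, so $\Pi_j'v=v$ there. Consequently $v_{j_0}=\Pi'_{j_0}v$ and $v_j=(\Pi'_j-\Pi'_{j-1})v$ $(j>j_0)$ form an admissible decomposition. Moreover $\|v_j\|\lesssim\inf_{x\in V_{j-1}}\|v-x\|$ for $j>j_0$. The terms with $j>j_\beta$ add up to at most $C\tau\|\nabla v\|^2$ by \eqref{eq:BPX}. Each of the other terms, of which there are at most $\kappa$, is bounded by $C\|v\|_\beta^2$. Here we use $\tau h_j^{-2}<4$ if $1\le j\le j_\beta$, and the Poincar\'e inequality if $j=0$. This proves \eqref{eq:Equiv}.

By \eqref{eq:Coercive} and \eqref{eq:Equiv}, the operator $\mathcal Ae=(1-i)\mathfrak Cb(e,\cdot)$ satisfies
\[
 \Re\langle\mathcal Ae,e\rangle\gtrsim\kappa^{-1}\langle e,e\rangle,\qquad
 \langle\mathcal Ae,\mathcal Ae\rangle\lesssim\kappa^2\langle e,e\rangle .
\]
Hence the iteration $x\leftarrow x+c\kappa^{-3}(1-i)\mathfrak C(F-b(x,\cdot))$, with $c$ small, reduces the error in this inner product by a factor $1-c'\kappa^{-4}$. In view of \eqref{eq:Equiv}, $O(\kappa^5)$ iterations from $x=0$ give \eqref{eq:Step}. Each of them takes $O(2^{dk})$ operations.
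\end{proof}

\subsection{The Cost of the Output}
\begin{theorem}\label{thm:Main}
Consider the $\Lambda$-cycle with $X_j=W_j$ and the steps of Lemma~\ref{lem:Solver}. If $\Om$ is convex, one may instead take $X_j=V_j$ and a fixed, sufficiently large number of $W$-cycles per step, with $m$ so large that $\|E_j\|_\beta\le1/2$. If $\beta<h_k^4$, run the algorithm with $h_k^4$ in place of $\beta$.

Then, for all $\beta>0$ and $y_d\in L_2(\Om)$, the output satisfies
\[
 J(u)\le(1+Ch_k^4/\beta)J_* .
\]
The algorithm uses the integrals of $y_d$ against $O(h_k^{-d})$ hat functions and $O(h_k^{-d})$ further operations.
\end{theorem}
\begin{proof}
Suppose first that $h_k\le\ell$. We use Lemma~\ref{lem:W}, or $H^2$ regularity in the convex case, together with $\|\Delta\xi\|=\ell^{-2}\|K\xi\|$. This gives
\[
 \dist_\beta(\xi,X_j)\lesssim\big[(h_j/\ell)^2+h_j/\ell\big]\|K\xi\| .
\]
The same bound holds for $j=-1$, with $h_{-1}=2h_0$, by the Poincar\'e inequality. Thus \eqref{eq:Approx} holds with $\delta=Ch_k/\ell$, and the estimate follows from \eqref{eq:Abstract}.

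Since $j_\beta\le k$, Remark~\ref{rem:Work} and Lemma~\ref{lem:Solver} bound the work by $C\sum_{j\le k}(1+k-j)^52^{dj}\lesssim2^{dk}$. With $W$-cycles the factor $(1+k-j)^5$ is absent.

If $\beta<h_k^4$, let $J'$ be the cost with parameter $h_k^4$. Then $J\le J'\le(h_k^4/\beta)J$, and so $J(u)\le J'(u)\lesssim\min J'\le(h_k^4/\beta)J_*$.
\end{proof}

Taking the smallest $k$ with $Ch_k^4\le\eps\beta$ and recalling Theorem~\ref{thm:Lower}, we obtain the complexity of the problem.

\begin{corollary}
Let $\eps,\beta\in(0,1]$. A control with $J(u)\le(1+\eps)J_*$ can be computed, for every target, from $O((\eps\beta)^{-d/4})$ linear functionals of $y_d$ in $O((\eps\beta)^{-d/4})$ operations. Every deterministic algorithm with this guarantee needs at least $c(\eps\beta)^{-d/4}-1$ linear functionals in the worst case.
\end{corollary}

\section{Failure of the Standard Algorithms}\label{sec:Neg}
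\subsection{Full Multigrid}\label{subsec:FMG}
We show that neither half of the $\Lambda$-cycle can be omitted. Let $\Om=(0,1)^2$, let $\cT_0$ consist of the four triangles cut out by the diagonals, and refine uniformly, so that $h_j=2^{-j}$. We take $L_j=A_j$ and fix $C_{\max}\le C_1<C_2$. We then fix $m$ so large that the norms $\|E_j\|_\beta$ are sufficiently small, and in particular at most $1/2$, for all $C_\dag\in[C_1,C_2]$. Constants in this subsection may depend on $m$, $C_1$ and $C_2$.

On the finest level we write $h=h_k$ and choose $\beta=\beta_k$ by
\begin{equation}\label{eq:t}
 \tau=th^2,\qquad t=4^q/2,
\end{equation}
where the integer $q\geq1$ is fixed below. The damping \eqref{eq:Damping} is then used exactly on the levels $j>j_*=k-q$.

Let $z_0$ be the center of $\Om$ and $\psi_j\in V_j$ be its hat function. Fix a real $\phi\in C_c^\infty(\Om)$ that equals $1$ near $z_0$, and let $\phi_j\in V_j$ be its nodal interpolant. Then
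\begin{equation}\label{eq:phi}
 \|K_j\phi_j\|\lesssim\tau,\qquad\big\|M_j\phi_j-\tfrac12\phi_j+\tfrac16\psi_j\big\|\lesssim h_j^{3/2}.
\end{equation}
The first bound follows from the interpolation and inverse estimates. For the second, note that every triangle has area $h_j^2/4$, that four triangles meet at $z_0$, and that six meet at each other interior vertex. So $\psi_j$ has integral $h_j^2/3$ and the other hat functions have integral $h_j^2/2$. The variation of $\phi$ contributes $O(h_j)$ at the $O(h_j^{-1})$ vertices on the diagonals. It contributes $O(h_j^2)$ at the other vertices, whose patches are centrally symmetric.

\begin{lemma}\label{lem:Coarse}
We have $\|E_j\phi_j\|_\beta\lesssim h_j$ for $j\le j_*$, uniformly in $q$ and $k$.
\end{lemma}
\begin{proof}
On these levels $\|\cdot\|_\beta\approx\|\cdot\|$, and $K_j$, $M_j$, $A_j^{-1}$ and $\lambda_j$ are uniformly bounded. By \eqref{eq:phi}, $K_j\phi_j=O(h_j)$ and $M_j\phi_j=\frac12\phi_j+O(h_j)$ in norm. Hence $S_j\phi_j=(1-\lambda_j/2)\phi_j+O(h_j)$, and $S_j^m\phi_j$ lies within $O(h_j)$ of the span of $\phi_j$.

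Let $c_j\phi_j$ be the orthogonal projection of $S_j^m\phi_j$ onto this span in the norm $\|\cdot\|_\beta$. By (W1), $|c_j|$ is bounded independently of $m$. Since $\|\phi_j-\phi_{j-1}\|_\beta\lesssim h_j^2$, it follows from \eqref{eq:E} that
\[
 E_j\phi_j=c_jR_j^mE_{j-1}^2\phi_{j-1}+O(h_j).
\]
By (W1) and the choice of $m$, we obtain $\|E_j\phi_j\|_\beta\le\frac14\|E_{j-1}\phi_{j-1}\|_\beta+Ch_j$. The lemma follows by induction.
\end{proof}

Let $f\in V_k$ be the component of $\psi_k$ that is $L_2$-orthogonal to $V_{k-1}$, normalized by $\|f\|=1$. Since $\psi_k$ is not linear on the triangles of $\cT_{k-1}$ at $z_0$, scaling gives $(f,\psi_k)\gtrsim h$. For a number $\nu\ge1$ of cycles we define
\[
 \Phi=\Im(f,E_k^\nu\phi_k).
\]
\begin{lemma}\label{lem:Remez}
There are constants $q$, $N$, $k_0$ and $c>0$ with the following property. For $k\ge k_0$, $1\le\nu\le k$ and $0<\eta<1$, we have $|\Phi|\ge(c\eta)^{N\nu}h$ for all $C_\dag\in[C_1,C_2]$ outside a set of measure at most $\eta$.
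\end{lemma}
\begin{proof}
Put $s=1/C_\dag$. By \eqref{eq:Damping} and \eqref{eq:E}, $E_k$ is a polynomial in $s$ of degree at most $N=2^{q+1}m$. So $\Phi$ is a real polynomial of degree at most $N\nu$. We first estimate $\Phi'(0)$, with constants that are independent of $q$.

Let $Y$ be the value of $E_k$ at $s=0$. By \eqref{eq:E},
\[
 Y^n=I-P_{j_*}+E_{j_*}^{n2^q}P_{j_*}\qquad\text{for }n\ge1.
\]
Since $\|\phi_k-\phi_{j_*}\|_\beta\lesssim h_{j_*}^2$ and $h_{j_*}=2^qh$, Lemma~\ref{lem:Coarse} implies
\begin{equation}\label{eq:Y}
 \|Y^n\phi_k\|\lesssim4^qh^2+2^{q-n2^q}h .
\end{equation}

We drop the subscript $k$ from the operators and put $Z_1=B^*A^{-1}B$ and $Z_2=A^{-1}B^*B$. The middle factor in \eqref{eq:E} changes its argument by an element of $V_{k-1}$, and $f$ annihilates $V_{k-1}$. The product rule therefore gives
\[
 -\frac{1+t}m\,\Phi'(0)=\Im\Big[(f,Z_2\phi_k)+\sum_{n=1}^{\nu}(f,Z_1Y^n\phi_k)+\sum_{n=1}^{\nu-1}(f,Z_2Y^n\phi_k)\Big].
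\]
In $L_2(\Om)$ the operators $M$, $A^{-1}$ and $A^{-1}K=I-A^{-1}M$ are uniformly bounded, and $Z_1$ and $Z_2$ have norm $O(t^2)$. By \eqref{eq:Y}, the two sums are at most $Ct^2(\nu4^qh^2+2^{q-2^q}h)$ in modulus.

For the first term, \eqref{eq:phi} yields
\[
 \Im Z_2\phi_k=A^{-1}(KM-MK)\phi_k=-\tfrac16(\psi_k-\zeta)+O(h^{3/2}+th^2),
\]
where $\zeta=A^{-1}M\psi_k$. We have $\|\zeta\|_\beta\le\|\psi_k\|\lesssim h$, and hence $|(f,\zeta)|\lesssim h\|\nabla\zeta\|\lesssim t^{-1/2}h$.

We now fix $q$ so that $t^{-1/2}$ and $t^22^{q-2^q}$ are small enough, and then take $k_0$ large. The term $\frac16(f,\psi_k)$ then dominates all the others for $\nu\le k$, and $|\Phi'(0)|\gtrsim h$.

Let $s_1=1/C_1$, and let $\mathcal Z\subset[0,s_1]$ have positive measure. The inequalities of Markov and Remez \cite[Section~5.1]{BE} give
\[
 |\Phi'(0)|\le\frac{2(N\nu)^2}{s_1}\max_{[0,s_1]}|\Phi|
 \le\frac{2(N\nu)^2}{s_1}\Big(\frac{4s_1}{|\mathcal Z|}\Big)^{N\nu}\sup_{\mathcal Z}|\Phi| .
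\]
For small $c$ it follows that $\{s\in[0,s_1]:|\Phi(s)|<(c\eta)^{N\nu}h\}$ has measure at most $\eta/C_2^2$. The substitution $C_\dag=1/s$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:Failure}
In the setting of this subsection, let $q$, $k$, $\nu$ and $\eta$ be as in Lemma~\ref{lem:Remez}. For all $C_\dag\in[C_1,C_2]$ outside a set of measure at most $\eta$, the following statements hold.
\begin{itemize}
\item[(a)] For the target $y_d=f$, full multigrid with $\nu$ $W$-cycles on level $k$ returns a control with
\[
 \big(J(u)/J(0)\big)^{1/2}\ge(c\eta)^{N\nu}\beta^{-1/4}-C.
\]
\item[(b)] For the fixed smooth target $y_d=\phi$, the control obtained from $\nu$ $W$-cycles on level $k$ with zero initial guess, followed by any correction from $V_{k-1}$, satisfies
\[
 \big(J(u)/J_*\big)^{1/2}\ge(c\eta)^{N\nu}\beta^{-1/4}-C.
\]
\end{itemize}
In particular, if $1\le\nu_k=o(\log(1/\beta_k))$, then both ratios are unbounded as $k\to\infty$ for almost every $C_\dag\in[C_1,C_2]$.
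\end{theorem}
\begin{proof}
Let $w_k=P_kw$. By \eqref{eq:t} we have $h/\tau\approx\beta^{-1/4}$. In view of Lemma~\ref{lem:Remez}, it suffices to bound both square roots from below by $c|\Phi|/\tau-C$.

(a) The load vanishes on $V_{k-1}$, so full multigrid reaches level $k$ with the iterate $0$. It returns $v=w_k-E_k^\nu w_k$, and $\|v\|_\beta\lesssim1$. By (W1),
\[
 b(v,\phi_k)=-(f,\phi_k)+(f,E_k^\nu\phi_k).
\]
We take imaginary parts and use \eqref{eq:phi} and $\|\phi-\phi_k\|\lesssim\tau$. This gives $(\Re v,\phi)=\Phi+O(\tau)$, and therefore
\[
 (Gu,-\Delta\phi)=(u,\phi)=-\Phi/\tau+O(1).
\]
Hence $\|Gu-f\|\ge c|\Phi|/\tau-C$, while $J(0)=1/2$.

(b) We have $J_*\le J(-\Delta\phi)\lesssim\tau^2$. By \eqref{eq:phi}, $|b(w_k-i\phi_k,x)|\lesssim\tau\|x\|$ for $x\in V_k$, so $\|w_k-i\phi_k\|_\beta\lesssim\tau$. The output is $v=w_k-E_k^\nu w_k+x$ with $x\in V_{k-1}$. Thus $(f,\Re v)=\Phi+O(\tau)$, and $(2J(u))^{1/2}\ge\|\Re v\|\ge|\Phi|-C\tau$.

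For the last statement we fix $\eta$. The lower bounds are then $2^{k-o(k)}-C$. By Fatou's lemma, the set of $C_\dag$ that are exceptional for all large $k$ has measure at most $\eta$. Now let $\eta\to0$.
\end{proof}

\begin{remark}\label{rem:Log}
The logarithm has the right order. Let $\Om$ be convex and $\beta\ge h_k^4$. The case $j=-1$ of \eqref{eq:Approx} gives $\|e\|_{D'}\le4^{k+1}\delta\|e\|_\beta$, and \eqref{eq:Cea} gives $\|w-P_kw\|_{D'}\le2\delta^2\|Kw\|$. By Lemma~\ref{lem:Ascent}, $2k+2$ additional $W$-cycles on level $k$ can therefore replace the descent.
\end{remark}

\subsection{Reentrant Corners}
Let $\Om$ be a nonconvex polygon with reentrant angles $\pi/\alpha_n$, and let $\alpha=\min_n\alpha_n\in(\frac12,1)$. We write $h=h_k$ and $V_h=V_k$. Let $w_h\in V_h$ be the exact Galerkin solution of \eqref{eq:b}, and $u_h=u(w_h)$.

Fix $R_0$ so that the discs of radius $R_0$ about the vertices are disjoint and meet $\Om$ in sectors. Let $\chi$ be a smooth function that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. In polar coordinates at the $n$-th reentrant corner we put
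\[
 \sigma_{n,R}=\chi(r/R)\,r^{\alpha_n}\sin(\alpha_n\theta),\qquad0<R\le R_0.
\]
By \cite[Chapters~4 and 8]{Gr}, every $v\in D$ has a decomposition $v=v_0+\sum_n\gamma_n(v)\sigma_{n,R_0}$ with $\|v_0\|_{H^2(\Om)}+\sum_n|\gamma_n(v)|\lesssim\|\Delta v\|$. The coefficients are given by
\begin{equation}\label{eq:SIF}
 \gamma_n(v)=-\frac1\pi\int_\Om\Delta\big(\chi(r/R)v\big)\,r^{-\alpha_n}\sin(\alpha_n\theta).
\end{equation}
For $h\le\ell\le R_0$, the standard estimates for the nodal interpolant $I_h$ give
\begin{equation}\label{eq:Interp}
 \|v-I_hv\|_\beta\lesssim\ell\Big(h\|\Delta v\|+\sum_nh^{\alpha_n}|\gamma_n(v)|\Big).
\end{equation}

\begin{lemma}\label{lem:Corner}
Let $h\le\ell\le R_0$. The error $e=w-w_h$ satisfies
\begin{gather}
 \|e\|_\beta\lesssim\min\big(h^\alpha\ell^{-1}\|Kw\|,\ (h/\ell)^\alpha\|y_d\|\big),\label{eq:e1}\\
 \|e\|_{D'}\lesssim h^\alpha\ell^{-1}\|e\|_\beta,\qquad\|e\|\lesssim(h/\ell)^\alpha\|e\|_\beta .\label{eq:e2}
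\end{gather}
\end{lemma}
\begin{proof}
We take $R=\ell$ in \eqref{eq:SIF} and use $\|\nabla v\|^2\le\|v\|\|\Delta v\|$. This gives $|\gamma_n(v)|\lesssim\ell^{-1-\alpha_n}(\|Kv\|+\|v\|)$. Inserting either this bound or $|\gamma_n(v)|\lesssim\|\Delta v\|$ into \eqref{eq:Interp}, and recalling \eqref{eq:Resolvent}, we find
\[
 \dist_\beta(v,V_h)\lesssim\min\big(h^\alpha\ell^{-1}\|Kv\|,\ (h/\ell)^\alpha\|(K+i)v\|\big)\qquad\forall\,v\in D.
\]
Now \eqref{eq:e1} follows from \eqref{eq:Cea}. The estimates \eqref{eq:e2} follow from $|b(e,\xi)|\le\|e\|_\beta\dist_\beta(\xi,V_h)$, where we take $\xi=(K+i)^{-1}\bar e$ for the second one.
\end{proof}

\begin{theorem}\label{thm:Corner}
There is a $c_0>0$, depending only on $\Om$ and on the shape regularity and quasi-uniformity of the meshes, such that both relations in \eqref{eq:Corner} hold whenever $\beta\le c_0$ and $h\le c_0\beta^{1/4}$.
\end{theorem}
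\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:Dual} and \ref{lem:Corner}, since $2J(0)=\|y_d\|^2$.

For the lower bounds we pick a corner with $\alpha_n=\alpha$ and write $\sigma_R=\sigma_{n,R}$. For $\ell\le R\le R_0$ we define
\[
 y=\sigma_R,\qquad p=\tau\Delta\sigma_R,\qquad y_d=\sigma_R+\tau^2\Delta^2\sigma_R .
\]
The function $p$ is smooth and vanishes near the corner and on $\partial\Om$, so $(p,y)$ solves \eqref{eq:KKT}. By scaling,
\begin{equation}\label{eq:Sizes}
 \|y_d\|\lesssim R^{1+\alpha},\qquad\|Kw\|\lesssim\tau R^{\alpha-1}.
\end{equation}
We claim that $J(u_h)-J_*\gtrsim h^{4\alpha}$. In view of \eqref{eq:Sizes}, the choices $R=R_0$ and $R=\ell$ then give the first and the second lower bound, respectively.

Write $e=e_p+ie_y$. The only nonzero singular coefficient of $w$ equals $i$. Hence \eqref{eq:Cea}, \eqref{eq:Interp}, \eqref{eq:e2} and \eqref{eq:Sizes} give
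\begin{equation}\label{eq:e3}
 \|e\|_\beta\lesssim\ell h^\alpha,\qquad\|e\|\lesssim(h/\ell)^\alpha\ell h^\alpha .
\end{equation}
On a triangle at the corner, $\Im w_h$ is linear and $y=r^\alpha\sin(\alpha\theta)$. By scaling, $\|\nabla e_y\|\gtrsim h^\alpha$.

Let $\sigma=\sigma_{R_0}$ and $\varrho=(I-I_h)(\sigma-\sigma_R)$. The function $\sigma-\sigma_R$ has no singular part, and its Laplacian has norm $O(\ell^{\alpha-1})$. So $\|\varrho\|_\beta\lesssim(h/\ell)^{1-\alpha}\ell h^\alpha$ by \eqref{eq:Interp}. Since $\sigma-e_y-\varrho\in V_h$, Galerkin orthogonality and \eqref{eq:e3} imply
\begin{align*}
 \Im b(e,\sigma)&=\tau\|\nabla e_y\|^2+(e_p,e_y)+\Im b(e,\varrho)\\
 &\ge\tau h^{2\alpha}\big(c-C(h/\ell)^{2\alpha}-C(h/\ell)^{1-\alpha}\big).
\end{align*}
On the other hand, again by \eqref{eq:e3},
\[
 \Im b(e,\sigma)=(e_y+Te_p,K\sigma)\lesssim\tau\big(\ell^{1-\alpha}h^{2\alpha}+\|Te_p\|\big).
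\]
For small $c_0$ these two estimates give $\|Te_p\|\gtrsim h^{2\alpha}$, and the claim follows from \eqref{eq:Gap}.
\end{proof}

\begin{remark}
In the range of Theorem~\ref{thm:Corner}, the ratio $J(u_h)/J(0)$ is bounded uniformly in $y_d$ if and only if $\beta\gtrsim h^{8\alpha/(1+\alpha)}$. For $\beta=Ch^4$ with a fixed large $C$, its supremum has order $h^{2\alpha-2}$, which tends to infinity. The energy error is at most $C(h/\ell)^\alpha\|y_d\|$ by \eqref{eq:e1}, so it gives no indication of this loss.
\end{remark}

\section{Concluding Remarks}\label{sec:End}
For the model problem \eqref{eq:J}, a solver that is robust in the energy norm need not return a good control. The $\Lambda$-cycle does so at optimal complexity. On convex domains it only adds a sweep from fine to coarse grids to the full multigrid method of \cite{BLS}. The saving over additional $W$-cycles is then a logarithmic factor (Remark~\ref{rem:Log}), and Theorem~\ref{thm:Failure} does not conflict with computations that iterate to a very small residual. On nonconvex polygons the loss in \eqref{eq:Corner} is algebraic and lies in the discretization itself.

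Our estimates are worst-case bounds over all targets, and they assume exact load integrals and exact arithmetic. We have not carried out numerical experiments. Theorem~\ref{thm:Failure} is proved for one hierarchy, exact inner solves and almost every damping constant, and we do not know whether the exceptional constants exist. We also do not know whether \eqref{eq:Main} can be achieved at linear cost in the presence of pointwise constraints.

\end{document}
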